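# De-biased Machine Learning for Complier Parameters at Every Instrument Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary instrument identifies causal parameters for compliers, who form a share $\omega$ of the population. Singh and Sun prove that automatic de-biased machine learning (Auto-DML) of these parameters is asymptotically normal and efficient. Its error has order $1/(\omega\sqrt n)$. We show that this order can be beaten when effects are bounded, and we determine the best order for the local average treatment effect, law by law. Our estimator passes Auto-DML through a sequence of interval projections along a learned ranking of the sample. The projections have no tuning parameter and keep the original estimand. The estimator is equivalent to Auto-DML under the conditions of Singh and Sun. It can remain asymptotically normal when $n\omega^2\to0$, with error as small as $(n\omega)^{-1/2}$. We also give a confidence set with finite sample coverage and diameter of the same order. In a probit model of take-up with latent fit $R^2$, the sample size needed for consistency falls from $\omega^{-2}$ to $\omega^{-(2-R^2)+o(1)}$, and this exponent is sharp.

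## 1 Introduction

When treatment $D$ is confounded, an instrument $Z$ that is valid given covariates $X$ still identifies the effect of $D$ on an outcome $Y$ among compliers, the units whose treatment responds to the instrument [2, 3]. The standard estimators divide a reduced form by a first stage. Only compliers contribute signal to the reduced form, but every unit contributes noise. Hence the error has order $1/(\omega\sqrt n)$, and $n\omega^2$ is the conventional measure of instrument strength [12].

As an example, consider a platform that randomizes an offer to join a program. Nobody joins without the offer, few join with it, and past behavior says a good deal about who might. Most of the noise then comes from users who would almost surely ignore the offer. Discarding them is tempting. However, some of them are compliers, and the analyst knows neither how many nor what their effects are.

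The main theorem of Singh and Sun [1, Theorem 4] shows that Auto-DML is consistent, asymptotically normal and efficient. It concerns a fixed law with overlap bounded away from zero and with compliers at every covariate value. In this paper the law is allowed to vary with $n$, compliers may be rare, and they may be absent from unknown parts of the population. We show that the right scale of error is $r^*/\omega$, where

$$
r^*=\inf_{A}\left\{\mathbb P(\text{complier},\,X\notin A)+\sqrt{\frac{\mathbb P(X\in A)}{n}}\right\}+\sqrt{\frac{\mathbb E[\operatorname{var}(D\mid Z,X)]}{n}} \tag{1}
$$

and $A$ ranges over measurable sets. When $n\omega\ge1$, this quantity lies between $\sqrt{\omega/n}$ and $3/(2\sqrt n)$.

Our contributions are the following. First, we give an estimator whose finite sample risk bound needs no lower bound on overlap or instrument strength (Theorem 2). Second, we prove asymptotic normality in a setting that includes that of [1] with bounded effects. The variance counts only the subpopulation in which compliers are found (Theorem 3). Third, we prove a lower bound of order $\min(1,r^*/\omega)$ for the local average treatment effect at each individual law (Theorem 1). The estimator attains it when its learners are accurate enough (Corollary 1). Fourth, we construct a confidence set that is valid for any ranking and adapts to a good one (Theorem 4).

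The results have three limits. We add one assumption to [1], a known bound on conditional effects. It is automatic for counterfactual distributions and bounded outcomes, and second moments cannot replace it. The optimality results assume bounded outcomes and, for the upper bound, bounded weights. Finally, a gain in order requires $D$ to be nearly predictable from $(Z,X)$, as it is when take-up is rare. The lower bound shows that no method avoids this requirement.

Section 2 reviews earlier work. Sections 3 and 4 set up the problem and state the lower bound. Section 5 gives the algorithms, Section 6 their guarantees, and Section 7 examples. Proofs are in the appendix.

## 2 Related Work

Efficiency bounds for complier parameters are derived in [4, 5]. Singh and Sun [1] attain them with the methods of [6, 7]. Later work asks when the product of nuisance errors in de-biased estimation can be reduced [8, 9, 10] and when it cannot [9, 11]. Those results concern the bias. We reduce the sampling error, and we need the outcome regression to be accurate only where compliers are found.

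For weak instruments, [13, 14] invert a test based on the de-biased moment. The resulting confidence sets are valid at any strength. They are built on the same sample average as Auto-DML, so they share its scale $1/(\omega\sqrt n)$.

The closest work exploits heterogeneity in the first stage. Compliance scores go back to [15], and [20] distinguishes how well compliers can be classified from how many there are. Weighting or selecting by the first stage improves precision [16, 17, 18], but with heterogeneous effects weighting generally changes the estimand. Hazard and Löwe [19] discard prespecified groups with an insignificant first stage, and obtain a smaller variance when those groups contain no compliers. The idea of discarding such units is theirs and that of [18], and the variance reduction in Corollary 2 is a counterpart for learned subpopulations. To our knowledge, the rate (1), its optimality, and its attainment without a change of estimand are new.

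We borrow several tools. The inequality (3) is a consequence of the known restrictions of the instrumental variable model [21, 22]. Bounding the contribution of a discarded subpopulation follows Manski [23] and is used for poor overlap in [24]. Other treatments of poor overlap include [25, 26]. Adding a bias bound to a confidence set is in the spirit of [27]. Our projections are related to the interval intersection rules of [28, 29], except that our radii bound bias rather than noise. The two-point benchmark at a single law follows [30, 31].

## 3 Problem Setting and Definitions

We observe $n$ i.i.d. copies of $W=(Y,D,Z,X)$, with $D$ and $Z$ binary. The law may depend on $n$. Potential treatments are $D^{(z)}$ and potential outcomes are $Y^{(z,d)}$. A complier has $D^{(1)}>D^{(0)}$. Write

$$c(x)=\mathbb P(\text{complier}\mid X=x),\qquad \omega=\mathbb E[c(X)].$$

**Assumption 1** (Identification).

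1. Given $X$, the potential outcomes and treatments are jointly independent of $Z$.
2. $Y^{(1,d)}=Y^{(0,d)}=:Y^{(d)}$.
3. $\pi_0(X)=\mathbb P(Z=1\mid X)\in(0,1)$.
4. $D^{(1)}\ge D^{(0)}$ and $\omega>0$.

The corresponding assumption in [1] also requires $c(X)>0$ almost surely.

**Definition 1** (Complier parameters). The target $\theta_0=\mathbb E[T\mid\text{complier}]$ has fixed dimension. Each coordinate of $T$ is paired with an observable, integrable $G$ as follows.

| Parameter | $T$ | $G$ |
|---|---|---|
| Local average treatment effect (LATE) | $Y^{(1)}-Y^{(0)}$ | $Y$ |
| Complier characteristic | $f(X)$ | $Df(X)$ |
| Distribution of $Y^{(0)}$ | $1\{Y^{(0)}\le y\}$ | $(D-1)1\{Y\le y\}$ |
| Distribution of $Y^{(1)}$ | $1\{Y^{(1)}\le y\}$ | $D1\{Y\le y\}$ |

Let $\tau(x)=\mathbb E[T\mid\text{complier},X=x]$, with $\tau(x)=0$ where $c(x)=0$.

**Assumption 2** (Bounded effects). Every coordinate of $\tau(X)$ lies in $[-1,1]$.

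Any known bound reduces to this one by rescaling. To see that second moments do not suffice, suppose $n\omega\ge1$. With probability $1/(4n)$, independently of $(Z,X)$, replace a unit by a complier with $Y^{(0)}=0$ and $Y^{(1)}=\pm\sqrt n$. For either sign, the law of the sample moves by at most $1/4$ in total variation, and $\mathbb E[Y^2\mid Z,X]$ grows by at most $1/4$. Yet the two values of LATE differ by at least $1/(4\omega\sqrt n)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ norm, and $1_A$ for $1\{X\in A\}$. The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|$ refer to a fresh observation, with learned functions held fixed. The symbol $\mathbf E$ denotes expectation over the sample.

## 4 Learning Problem

### 4.1 De-biased Moment Inequalities

Let $V=(G',D)'$. The regression and the Riesz representer are

$$\gamma_0(z,x)=\mathbb E[V\mid Z=z,X=x],\qquad \alpha_0(z,x)=\frac{z}{\pi_0(x)}-\frac{1-z}{1-\pi_0(x)}.$$

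Given estimates $(\hat\gamma,\hat\alpha)$, define

$$\hat\xi=\hat\gamma(1,X)-\hat\gamma(0,X)+\hat\alpha(Z,X)\{V-\hat\gamma(Z,X)\},$$

and define $\xi_0$ in the same way from $(\gamma_0,\alpha_0)$. Superscripts $G$ and $D$ select components. Auto-DML is the ratio of the sample means of $\hat\xi^G$ and $\hat\xi^D$. Its moment function at the truth is $\psi_0=\xi_0^G-\theta_0\xi_0^D$.

Switching $Z$ from 0 to 1 changes $V$ by $(T',1)'$ for a complier and leaves it unchanged for anyone else. Also, $\mathbb E[\alpha_0 g(Z,X)\mid X]=g(1,X)-g(0,X)$ for every $g$. These two facts give the familiar identity

$$
\mathbb E[\hat\xi\mid X]=\binom{c(X)\tau(X)}{c(X)}+\mathbb E[(\hat\alpha-\alpha_0)(\gamma_0-\hat\gamma)\mid X]. \tag{2}
$$

Now let $S=\hat s(X)$ be any real-valued score, intended to be large where compliers are common. For $t\in[-\infty,\infty]$ put

$$N(t)=\mathbb E[c\,\tau\,1\{S>t\}],\qquad M(t)=\mathbb E[c\,1\{S\le t\}].$$

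Thus $N(t)$ is the reduced form above the threshold and $M(t)$ is the complier mass below it. By Assumption 2, in each coordinate,

$$
|\omega\theta_0-N(t)|\le M(t)\qquad\text{for every }t. \tag{3}
$$

Auto-DML uses only $t=-\infty$. Larger thresholds give looser statements that can be estimated with less noise.

### 4.2 Lower Bound

The next assumption is used only for lower bounds and examples. It says that outcomes are noisy and that their laws overlap across compliance types.

**Assumption 3** (Outcome noise). Potential outcomes lie in $[0,1]$. There are $\eta\in(0,1/2]$ and probability measures $\mu_0,\mu_1$ on $[0,1]$ such that:

1. the mean of $\mu_1$ exceeds that of $\mu_0$ by at least $\eta$;
2. given $X$, the laws of $Y^{(1)}$ for compliers and for always-takers, and of $Y^{(0)}$ for compliers and for never-takers, are each at least $\eta(\mu_0+\mu_1)$.

This holds for binary outcomes whose conditional probabilities are bounded away from 0 and 1. It also holds for densities bounded below on a common interval.

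**Theorem 1** (Lower bound at each law). Let $\theta_0$ be LATE, and let $P$ be any law satisfying Assumptions 1 and 3. For every $n$ there is a law $P'$ that satisfies Assumption 1, has outcomes in $[0,1]$ and the same law of $(Z,X)$, and obeys

$$\operatorname{TV}(P^n,P'^n)\le\frac14,\qquad |\theta_0(P')-\theta_0(P)|\ge\Delta:=\frac{\eta^2}{32}\min\left(1,\frac{r^*}{\omega}\right).$$

Here $r^*$ and $\omega$ are evaluated at $P$. Consequently, every estimator has mean absolute error at least $3\Delta/8$ at $P$ or at $P'$. Every confidence set with coverage $1-\beta$ at both laws has diameter at least $\Delta$ with $P$-probability at least $3/4-2\beta$.

Auto-DML does not attain this bound in general, even with the true nuisance functions and bounded $\alpha_0$. Under Assumption 3,

$$\operatorname{var}(\psi_0)\ge\mathbb E[\operatorname{var}(Y\mid D,Z,X)]\ge\eta^3/2.$$

The error of Auto-DML is therefore an average of exact order $n^{-1/2}$ divided by $\omega+O_p(n^{-1/2})$. Its order is at least $\min\{1,1/(\omega\sqrt n)\}$.

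## 5 Algorithm

Partition the sample into a fixed number $L$ of folds $I_\ell$, each of size $m=n/L$. Let $\mathbb E_m$ denote the average over the current fold.

**Algorithm 1** (Projected Auto-DML). Carry out steps 1 to 3 for each fold $\ell$.

1. From the observations outside $I_\ell$, learn $\hat\gamma$, $\hat\alpha$ and a score $\hat s$.
2. On $I_\ell$, compute
$$\hat N(t)=\mathbb E_m[\hat\xi^G1\{S>t\}],\qquad \hat M(t)=\mathbb E_m[\hat\xi^D1\{S\le t\}],\qquad \hat\omega_\ell=\mathbb E_m[\hat\xi^D].$$
3. Start from the value $\hat N(-\infty)$. Visit the scores $t$ observed in $I_\ell$ in increasing order. At each one, move every coordinate of the current value to the nearest point of
$$\big[\hat N(t)-2|\hat M(t)|,\ \hat N(t)+2|\hat M(t)|\big].$$
Call the final value $\tilde N_\ell$.
4. Let $\tilde N$ and $\hat\omega$ be the averages of $\tilde N_\ell$ and $\hat\omega_\ell$ over folds. Report $\hat\theta=\tilde N/\hat\omega$, with coordinates truncated to $[-2,2]$. If $\hat\omega=0$, report $0$.

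Without step 3 and the truncation, this is Auto-DML. The extra cost is one sort per fold. A natural score is the positive part of $\hat\gamma^D(1,x)-\hat\gamma^D(0,x)$, which Auto-DML has already computed.

**Algorithm 2** (Variance). In each fold, let $\hat t$ be the largest value, among $-\infty$ and the observed scores, for which

$$m\hat M(t)^2\le\mathbb E_m[|\hat\xi|^21\{S>t\}].$$

For $i$ in that fold, put $\hat\psi_i=(\hat\xi_i^G-\hat\theta\hat\xi_i^D)1\{S_i>\hat t\}$. Report $\hat C=(n\hat\omega^2)^{-1}\sum_{i=1}^n\hat\psi_i\hat\psi_i'$.

The next procedure does not rely on a normal limit. It takes as inputs the constant $K$ of Assumption 4 below and a bound $\bar b$ on the product bias. When $\pi_0$ is known by design, one takes $\hat\alpha=\alpha_0$ and $\bar b=0$.

**Algorithm 3** (Confidence set for scalar $\theta_0$). Split one fold into halves of size $m'\ge2$.

1. On the first half, choose $\check t$ to minimize $|\hat M(t)|+\sqrt{\hat p(t)/m'}$, where $\hat p(t)$ is the fraction of scores above $t$.
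2. On the second half, let $\bar\phi_\pm(\theta)$ and $\hat\sigma^2_\pm(\theta)$ be the sample mean and unbiased sample variance of
$$\phi_\pm(\theta)=\pm(\hat\xi^G-\theta\hat\xi^D)1\{S>\check t\}-2\hat\xi^D1\{S\le\check t\}.$$
3. Report all $\theta\in[-1,1]$ such that, for both signs,
$$\bar\phi_\pm(\theta)\le 2\bar b+\hat\sigma_\pm(\theta)\sqrt{\frac{2\ln(4/\beta)}{m'}}+\frac{56(1+K)\ln(4/\beta)}{3(m'-1)}.$$

## 6 Consistency and Asymptotic Normality

### 6.1 Stage 1

For the learners of a given fold, define

$$u(t)=\|\hat\xi^G1\{S>t\}\|^2,\qquad v=\|\hat\xi^D\|^2,\qquad p(t)=\mathbb P(S>t),$$

$$b(t)=\mathbb E\Big[|\hat\alpha-\alpha_0|\big(|\hat\gamma^G-\gamma_0^G|\,1\{S>t\}+|\hat\gamma^D-\gamma_0^D|\big)\Big].$$

By Cauchy–Schwarz, $b(t)\le2\|\hat\alpha-\alpha_0\|\,\|\hat\gamma-\gamma_0\|$. The best trade-off available along the ranking is

$$r_\ell=\inf_t\left\{M(t)+\sqrt{\frac{u(t)+v}{m}}+b(t)\right\}.$$

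To compare $r_\ell$ with $r^*$, regard a nonnegative score as an estimate of $c$. Measure first stage error by

$$h^2=\big\|\sqrt{\hat s}-\sqrt c\big\|^2+\|\hat\gamma^D-\gamma_0^D\|^2.$$

**Assumption 4** (Boundedness). The target is scalar and $\hat s\ge0$. The quantities $|G|$, $|\hat\gamma^G|$ and $|\hat\gamma^D|$ are at most 1, and $|\alpha_0|$ and $|\hat\alpha|$ are at most $K$.

**Proposition 1** (Learned ranking). Under Assumptions 1, 2 and 4, if $n\omega\ge1$, then

$$\inf_t\left\{M(t)+\sqrt{p(t)/n}\right\}+\sqrt{v/n}+\frac1n\le C_K\min\{n^{-1/2},\,r^*+h^2\},$$

where $C_K$ depends only on $K$.

Thus not knowing where compliers are costs only the squared error $h^2$, with no margin condition on $c$. This cost cannot be removed.

**Proposition 2** (Necessity of $h^2$). Let $\omega_0\le1/4$ and $0<q\le\min\{\omega_0,1/(4\sqrt n)\}$. There are fixed learners and a family of laws satisfying Assumptions 1, 2 and 4, with

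$$\hat\alpha=\alpha_0,\qquad \omega\in[\omega_0,2\omega_0],\qquad r^*\le\sqrt{\omega/n},\qquad h^2\le2q,$$

on which every estimator of LATE has maximal mean absolute error at least $q/(8\omega_0)$.

### 6.2 Stage 2

Our first guarantee holds at every sample size and for arbitrary learners.

**Theorem 2** (Oracle inequality). Under Assumptions 1 and 2, for scalar $\theta_0$,

$$\mathbf E|\hat\theta-\theta_0|\le\frac{78}{\omega}\max_\ell\mathbf E[r_\ell].$$

The choice $t=-\infty$ gives the usual bound for Auto-DML. A poor score therefore costs at most a constant factor relative to that bound.

**Corollary 1** (Optimal rate). Under Assumptions 1, 2 and 4, with $C$ depending only on $K$ and $L$,

$$\mathbf E|\hat\theta-\theta_0|\le\frac C\omega\max_\ell\mathbf E\Big[\min\{n^{-1/2},\,r^*+h^2\}+\|\hat\alpha-\alpha_0\|\,\|\hat\gamma-\gamma_0\|\Big].$$

The error never exceeds 3. So the estimator matches Theorem 1 up to constants whenever $h^2$ and the product of errors have mean $O(r^*)$. For a randomized instrument the product vanishes, and Theorem 1 and Proposition 2 show that each remaining term is needed. The product term is necessary in the worst case under full compliance [11]. We do not claim that it is sharp at each law.

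We turn to the limit distribution.

**Assumption 5** (Relevant subpopulation). There are sets $A=A_n$ such that, with $u_n=\|\xi_01_A\|^2\in(0,\infty)$ and $\rho_n=\sqrt{u_n/n}$:

1. $\rho_n/\omega\to0$, and $\mathbb E[|\xi_0|^21_A1\{|\xi_0|^2>\epsilon nu_n\}]=o(u_n)$ for each $\epsilon>0$;
2. $\mathbb E[c1_{A^c}]=o(\rho_n)$ and $\|\xi_0^D1_{A^c}\|^2=o(u_n)$;
3. any sets $B_n\subset A$ with $\mathbb E[c1_{B_n}]=O(\rho_n)$ satisfy $\|\xi_01_{B_n}\|^2=o(u_n)$.

The first condition asks for a strong instrument within $A$, together with a Lindeberg condition. The second says that compliers and first stage noise are negligible outside $A$. The third says that no substantial part of $A$ is nearly free of compliers. The analyst does not know $A$.

**Assumption 6** (Learners). For each fold there is a threshold $t_1\in[-\infty,\infty)$, which may depend on the law and on the training data, such that with $\hat A=\{\hat s>t_1\}$:

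1. $M(t_1)=o_p(\rho_n)$ and $\|\xi_01_{\hat A\setminus A}\|^2=o_p(u_n)$;
2. $\|(\hat\xi^G-\xi_0^G)1_{\hat A}\|^2+\|\hat\xi^D-\xi_0^D\|^2=o_p(u_n)$;
3. $b(t_1)=o_p(\rho_n)$.

The algorithm does not use $t_1$. Nothing is required of the outcome regression outside $\hat A$.

**Theorem 3** (Consistency and asymptotic normality). Suppose Assumptions 1, 2, 5 and 6 hold, and let $C_A=\mathbb E[\psi_0\psi_0'1_A]/\omega^2$. Then $\hat\theta-\theta_0\overset p\to0$, and

$$\hat\theta-\theta_0=\frac1{n\omega}\sum_{i=1}^n\psi_0(W_i)1\{X_i\in A\}+o_p\!\left(\frac{\rho_n}\omega\right),\qquad \hat C=C_A+o_p\!\left(\frac{u_n}{\omega^2}\right).$$

If the smallest eigenvalue of $\omega^2C_A/u_n$ is bounded away from zero, then

$$\sqrt n\,\hat C^{-1/2}(\hat\theta-\theta_0)\overset d\to\mathcal N(0,I).$$

The Jacobian of the moment function is $-\omega I$. Here it may vanish faster than $n^{-1/2}$, as in Section 7.1. For a fixed law, the assumptions simplify.

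**Corollary 2** (Fixed law). Fix a law satisfying Assumptions 1 and 2 with $\|\xi_0\|<\infty$. Suppose that $\|\hat\xi-\xi_0\|=o_p(1)$ and $\|\hat\alpha-\alpha_0\|\,\|\hat\gamma-\gamma_0\|=o_p(n^{-1/2})$. Suppose also that one of the following holds.

1. $c(X)>0$ almost surely. The score is arbitrary.
2. $D$ is a function of $X$ on $\{c=0\}$, as under one-sided noncompliance. The score is nonnegative and $h=o_p(n^{-1/4})$.

Then $\sqrt n(\hat\theta-\theta_0)\overset d\to\mathcal N(0,C_A)$ and $\hat C\overset p\to C_A$, with $A=\{c>0\}$.

Given Assumption 2, the hypotheses of [1, Theorem 4] imply case 1, and $C_A$ is then the efficient variance found there. In case 2, the variance is smaller than that of Auto-DML by $\mathbb E[\psi_0\psi_0'1\{c=0\}]/\omega^2$. It equals the variance of an oracle who knows $A$ and runs Auto-DML on that subpopulation.

### 6.3 Confidence Set

**Theorem 4** (Coverage and diameter). Suppose Assumptions 1, 2 and 4 hold, and condition on training data for which $b(-\infty)\le\bar b$. The set in Algorithm 3 contains $\theta_0$ with probability at least $1-\beta$. For each $\epsilon>0$, with probability at least $1-\epsilon$, its diameter is at most

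$$\frac C\omega\Big[\min\{n^{-1/2},\,r^*+h^2\}+\bar b\Big],$$

where $C$ depends only on $(\epsilon,\beta,K,L)$.

By Theorem 1, this order is optimal for LATE under Assumption 3 when $\beta<3/8$ and $h^2+\bar b=O(r^*)$.

## 7 Examples

In each example the target is LATE, $D^{(0)}=0$, and Assumption 3 holds.

### 7.1 Concentrated Compliers

Let $\alpha_0$ be bounded, and let $c$ be constant on a set $A$ and zero elsewhere. Then $u_n$ and $\omega^2C_A$ both have order $\mathbb P(A)$, and $\xi_0^D=0$ outside $A$. A set $B\subset A$ with complier mass $O(\rho_n)$ has $\mathbb P(B)/\mathbb P(A)=O(\rho_n/\omega)$. Hence Assumption 5 holds as soon as $n\omega^2/\mathbb P(A)\to\infty$.

If $\mathbb P(A)$ has order $\omega$ and the learners satisfy Assumption 6, Wald intervals are valid whenever $n\omega\to\infty$. Their length has order $(n\omega)^{-1/2}$.

### 7.2 Probit Take-up

The gain does not depend on $c$ being exactly zero anywhere. Let $(X,U)$ be standard bivariate normal with correlation $R\in(0,1)$. Let $Z$ be a fair coin and let $D^{(1)}=1\{U>k\}$. Choose $k$ so that $\omega=n^{-w}$, with $w>0$. Run Algorithm 1 with $\hat s(x)=x$, $\hat\alpha=\alpha_0$ and $\hat\gamma=0$.

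**Corollary 3** (Probit thresholds).

1. If $w<1/(2-R^2)$, then $\mathbf E|\hat\theta-\theta_0|\to0$.
2. If $w>(1-R^2)/2$, then $\mathbf E|\hat\theta-\theta_0|=O\{n^{-\epsilon}/(\omega\sqrt n)\}$ for some $\epsilon>0$.
3. If $w>1/(2-R^2)$, then $r^*\ge\omega/2$ for large $n$. No estimator is then consistent under both laws of Theorem 1.

Auto-DML is consistent only for $w<1/2$. With $R^2=1/2$, the projected estimator is consistent for $w<2/3$. It is also faster by a power of $n$ for $1/4<w<1/2$, where the instrument is strong by the conventional measure.

### 7.3 Weak Overlap

Rates can improve at a fixed law as well. Let $X$ be uniform on $(0,1)$, with $\mathbb P(Z=0\mid X)=X^2/2$ and $c(x)=x^a$ for some $a\ge0$. The Auto-DML moment has infinite variance.

Again take $\hat s(x)=x$, $\hat\alpha=\alpha_0$ and $\hat\gamma=0$. For $t\in(0,1)$ we have $M(t)\le t^{a+1}$, $u(t)\le4/t$ and $v\le2$. Theorem 2 gives error $O(n^{-(a+1)/(2a+3)})$. As $a$ grows, this improves from $n^{-1/3}$ toward $n^{-1/2}$, and the algorithm does not need to know $a$.

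## 8 Conclusion

Exclusion and monotonicity bound the reduced form of any subpopulation by its complier mass. Imposing these bounds along a learned ranking preserves the efficiency of Auto-DML where compliers are everywhere, and improves its rate where they are rare and predictable. For LATE with bounded outcomes, the attainable precision is governed by $r^*/\omega$, of which $1/(\omega\sqrt n)$ is the worst case.

## A Appendix

### A.1 Lemmas

**Lemma 1** (Projections). Fix a fold and a coordinate. For every real $y$ and every $t\in[-\infty,\infty]$,

$$|\tilde N_\ell-y|\le\max\Big\{|\hat N(t)-y|+2|\hat M(t)|,\ \sup_{s\ge t}\big(|\hat N(s)-y|-2|\hat M(s)|\big)\Big\}.$$

*Proof.* Let $J(s)$ be the interval in step 3 at threshold $s$. It changes only at observed scores, and $J(-\infty)$ consists of the starting value. So once all scores up to $t$ have been visited, the current value lies in $J(t)$. Its distance from $y$ is then at most the first term.

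The projection of a point $x$ onto an interval $J$ lies between $x$ and the point of $J$ nearest to $y$. Its distance from $y$ is thus at most $\max\{|x-y|,\operatorname{dist}(y,J)\}$. Apply this to each remaining interval, using $\operatorname{dist}(y,J(s))=(|\hat N(s)-y|-2|\hat M(s)|)_+$. ∎

**Lemma 2** (Maximal inequality). Conditionally on the training data, for any square integrable real $\phi(W)$,

$$\mathbf E\sup_s\big|(\mathbb E_m-\mathbb E)[\phi1\{S>s\}]\big|\le4\|\phi\|/\sqrt m.$$

The same holds with $1\{S\le s\}$.

*Proof.* Symmetrization bounds the left side by $2m^{-1}\mathbf E\sup_s|\sum_i\varepsilon_i\phi(W_i)1\{S_i>s\}|$, where the $\varepsilon_i$ are independent random signs. Given the data, these sums are partial sums in the order of the scores. Doob's $L_2$ inequality bounds their expected maximum by $2(\sum_i\phi(W_i)^2)^{1/2}$. Jensen's inequality finishes the proof. ∎

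**Lemma 3** (Modulus). Let $\Psi=\sup\{\mathbb E[g(X)]:0\le g\le c,\ \|g\|^2\le1/n\}$.

1. $\Psi\ge\min(\omega,\sqrt{\omega/n})$.
2. Either $\Psi=\omega$, or there is $\lambda>0$ with $\mathbb E\min(c,\lambda)\le\Psi$ and $1/n\le\lambda\Psi$.
3. The infimum in (1) lies in $[\Psi,2\Psi]$.

*Proof.* For part 1, take $g=c\min\{1,(n\omega)^{-1/2}\}$ and use $\|c\|^2\le\omega$.

For part 2, if $\|c\|^2\le1/n$, then $g=c$ gives $\Psi=\omega$. Otherwise, by continuity, some $\lambda>0$ has $\|\min(c,\lambda)\|^2=1/n$. Then $\mathbb E\min(c,\lambda)\le\Psi$ and $1/n\le\lambda\,\mathbb E\min(c,\lambda)$.

For part 3, Cauchy–Schwarz gives $\mathbb E g\le\mathbb E[c1_{A^c}]+\sqrt{\mathbb P(A)/n}$ for every feasible $g$ and every $A$. This is the lower bound. For the upper bound, take $A=\emptyset$ if $\Psi=\omega$. Otherwise take $A=\{c>\lambda\}$. Then $\mathbb E[c1_{A^c}]\le\Psi$ and $\mathbb P(A)/n\le\lambda\mathbb P(A)\Psi\le\Psi^2$. ∎

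### A.2 Lower Bounds

We use two standard facts. First, $\operatorname{TV}(P^n,P'^n)\le\sqrt{n\chi^2(P',P)/2}$, by Pinsker's inequality. Second, suppose two laws of the sample are within $\delta$ in total variation and their parameters differ by $\Delta$. Then the two mean absolute errors of any estimator sum to at least $(1-\delta)\Delta$.

**Proof of Theorem 1.** Given $X=x$, let $a_1(x)$ and $a_0(x)$ be the shares of always-takers and never-takers. Let $F_1$ be the sub-probability law of $Y^{(1)}$ for always-takers, and $F_0$ that of $Y^{(0)}$ for never-takers. Let $Q_d$ be the sub-probability law of $Y^{(d)}$ for compliers. The masses of $F_1,F_0,Q_1,Q_0$ are $a_1,a_0,c,c$. The observed outcome measures are:

| | $D=1$ | $D=0$ |
|---|---|---|
| $Z=1$ | $F_1+Q_1$ | $F_0$ |
| $Z=0$ | $F_1$ | $F_0+Q_0$ |

Conversely, take any four nonnegative measures on $[0,1]$ with masses of this form and $a_1+a_0+c=1$. They define a law satisfying Assumption 1: draw the two outcomes of a complier independently, and set unobservable outcomes to zero. We perturb these measures in two ways, keeping the law of $(Z,X)$ fixed.

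*Changing complier outcomes.* Choose $g$ feasible in Lemma 3 with $\mathbb Eg\ge\Psi/2$, and let $\nu=(\eta g/4)(\mu_1-\mu_0)$. Where $a_1+c\ge1/2$, add $\nu$ to $Q_1$. Elsewhere $a_0+c\ge1/2$, and we subtract $\nu$ from $Q_0$. The measures stay nonnegative because $Q_d\ge c\eta(\mu_0+\mu_1)$.

The one observed measure that changes is at least $(\eta/2)(\mu_0+\mu_1)$. Relative to it, $\nu$ has density at most $g/2$ in absolute value. The total mass of $|\nu|$ is at most $\eta g/2$. Hence $\chi^2\le\eta\|g\|^2/4\le1/(8n)$. The share $\omega$ is unchanged, and LATE rises by at least $\eta^2\Psi/(8\omega)$.

*Adding compliers.* Let $e=\min(a_0,a_1)$ and $\bar e=\mathbb Ee$, and suppose $\bar e\ge1/n$. Put $\delta=\eta/(4\sqrt{n\bar e})\le\eta/4$. For $j\in\{0,1\}$, move $\delta e\mu_j$ from $F_0$ to $Q_0$, and add $\delta e\mu_{1-j}$ to $Q_1$. The measures remain nonnegative, and their masses have the required form.

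The arm $Z=0$ is unchanged. Both measures in the arm $Z=1$ are at least $e\eta(\mu_0+\mu_1)$. Hence $\chi^2\le2\delta^2\bar e/\eta\le1/(8n)$.

The new compliers have mass $q=(\eta/4)\sqrt{\bar e/n}$. The two choices of $j$ give values of LATE at least $2\eta q/(\omega+q)$ apart. So one of them differs from $\theta_0(P)$ by at least

$$\frac{\eta q}{\omega+q}\ge\frac{\eta^2}8\min\left(1,\frac{\sqrt{\bar e/n}}\omega\right).$$

*Conclusion.* Both perturbations have $\operatorname{TV}\le1/4$. If $n\omega\le1$, then $\Psi=\omega$ and the first suffices.

Suppose $n\omega>1$, so that $1/n\le\sqrt{\omega/n}\le\Psi$. The conditional variances of $D$ are $a_1(1-a_1)$ and $a_0(1-a_0)$, and each is at most $e+c$. Lemma 3 therefore gives $r^*\le3\Psi+\sqrt{\bar e/n}$. If $\sqrt{\bar e/n}\le\Psi$, then $\Psi\ge r^*/4$, and we use the first perturbation. Otherwise $\bar e>1/n$ and $\sqrt{\bar e/n}\ge r^*/4$, and we use the second.

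The claim about estimators follows from the second standard fact. Under $P$, a valid confidence set misses $\theta_0(P)$ with probability at most $\beta$, and misses $\theta_0(P')$ with probability at most $\beta+1/4$. This gives the claim about diameters. ∎

**Proof of Proposition 2.** Let $X$ be uniform on $[0,1]$, let $Z$ be a fair coin, and let $D^{(0)}=0$. The compliers are exactly the units with $X\in[0,\omega_0]\cup H$, where $H\subset[1/2,1]$ has measure $q$. Never-takers have Bernoulli$(1/2)$ outcomes. Compliers have $Y^{(1)}=0$ and $Y^{(0)}=j1_H$, where $j\in\{0,1\}$.

Take $\hat s=1_{[0,\omega_0]}$, $\hat\gamma^D(z,x)=z\hat s(x)$, $\hat\gamma^G=0$ and $\hat\alpha=\alpha_0$. Then $h^2=3q/2$. Since $\operatorname{var}(D\mid Z,X)=0$, choosing $A$ to be the set of compliers gives $r^*\le\sqrt{\omega/n}$. LATE equals $-jq/(\omega_0+q)$, so its two values differ by at least $q/(2\omega_0)$.

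Draw $H$ at random. Cut $[1/2,1]$ into $J$ equal cells, view each as a circle, and independently place in each a uniformly rotated arc of relative length $2q$. Except with probability at most $n^2/J$, no two observations share a cell. On that event, the mixture over $H$ agrees with $\bar P_j^n$, where under $\bar P_j$ each unit in $[1/2,1]$ is a complier with probability $2q$.

The laws $\bar P_0$ and $\bar P_1$ differ only when $Z=0$ and $X\ge1/2$. There $Y$ is Bernoulli$(1/2-q)$ or Bernoulli$(1/2+q)$. Thus $\chi^2=q^2/(1/4-q^2)\le1/(3n)$. For large $J$, the two mixtures are within $6^{-1/2}+2n^2/J\le1/2$ in total variation. The second standard fact gives the result. ∎

### A.3 Stage 1

**Proof of Proposition 1.** Both components of $\hat\xi$ are bounded by $2+2K$. So $t=-\infty$ gives the bound $C_Kn^{-1/2}$. It remains to prove the bound $C_K(r^*+h^2)$.

If $\Psi=\omega$, take $t=\infty$. Otherwise take $t=\lambda$ from Lemma 3. We claim that

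$$
\max\big\{c1\{S\le\lambda\},\ \lambda1\{S>\lambda\}\big\}\le4\min(c,\lambda)+4(\sqrt S-\sqrt c)^2. \tag{4}
$$

If $S\le\lambda$, then either $c\le4\lambda$ or $\sqrt c-\sqrt S\ge\sqrt c/2$. If $S>\lambda$, then either $c\ge\lambda/4$ or $\sqrt S-\sqrt c\ge\sqrt\lambda/2$. This proves (4). Taking expectations gives

$$M(\lambda)\le4(\Psi+h^2),\qquad p(\lambda)/n\le\lambda p(\lambda)\Psi\le4(\Psi+h^2)^2.$$

Next write

$$\hat\xi^D=c+\mathbb E[\alpha_0(\hat\gamma^D-\gamma_0^D)\mid X]+\hat\alpha(D-\gamma_0^D)+\hat\alpha(\gamma_0^D-\hat\gamma^D).$$

Hence $\sqrt v\le\sqrt\omega+2Kh+K\sqrt{\mathbb E[\operatorname{var}(D\mid Z,X)]}$. To finish, use $h/\sqrt n\le h^2+1/n$ and $1/n\le\sqrt{\omega/n}\le\Psi\le r^*$. ∎

### A.4 Stage 2

**Proof of Theorem 2.** Fix a fold and condition on its training data. Put

$$e_N(t)=\sup_{s\ge t}|\hat N(s)-N(s)|,\qquad e_M=\sup_s|\hat M(s)-M(s)|.$$

By (3), $|\hat N(s)-\omega\theta_0|\le M(s)+e_N(t)$ for $s\ge t$. Also, $|\hat M(s)|$ is within $e_M$ of $M(s)$. Lemma 1 with $y=\omega\theta_0$ yields

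$$|\tilde N_\ell-\omega\theta_0|\le3M(t)+e_N(t)+2e_M\qquad\text{for every }t.$$

Moreover $|\hat\omega_\ell-\omega|\le e_M$. Apply Lemma 2 to $\hat\xi^G1\{S>t\}$ and to $\hat\xi^D$, and bound the biases by (2). The conditional mean of $|\tilde N_\ell-\omega\theta_0|+|\hat\omega_\ell-\omega|$ is then at most

$$\inf_t\left\{3M(t)+4\sqrt{u(t)/m}+12\sqrt{v/m}+3b(t)\right\}\le13r_\ell.$$

Finally,

$$|\hat\theta-\theta_0|\le6\big(|\tilde N-\omega\theta_0|+|\hat\omega-\omega|\big)/\omega.$$

When $|\hat\omega-\omega|\le\omega/2$, this follows from $|\theta_0|\le1$. Otherwise the left side is at most 3 and the right side exceeds 3. Average over folds and take expectations. ∎

**Proof of Corollary 1.** If $n\omega\ge1$, combine Theorem 2 and Proposition 1 with $u(t)\le(2+2K)^2p(t)$ and the Cauchy–Schwarz bound on $b(t)$. If $n\omega<1$, then $\min(n^{-1/2},r^*)\ge\omega$ by Lemma 3, while the error is at most 3. ∎

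**Proof of Theorem 3.** Fix a fold. Moment bounds are conditional on its training data, and we convert them to statements in probability by Markov's inequality.

*Step 1: the bottom of the ranking.* By Assumption 5.3, for each fixed $\Lambda$,

$$\sup\{\|\xi_01_B\|^2:B\subset A,\ \mathbb E[c1_B]\le\Lambda\rho_n\}=o(u_n).$$

By a diagonal argument, this remains true for some $\Lambda_n\to\infty$. Define

$$\mathcal T=\{s:M(s)\le\Lambda_n\rho_n\},\qquad B=\bigcup_{s\in\mathcal T}\{\hat s\le s\}.$$

Monotone convergence gives $\mathbb E[c1_B]\le\Lambda_n\rho_n$, so $\|\xi_01_{B\cap A}\|^2=o(u_n)$.

With probability tending to one, $t_1\in\mathcal T$. On that event $\hat A^c\subset B$. Hence both $B\cap\hat A$ and $A\triangle\hat A$ are contained in $(B\cap A)\cup(\hat A\setminus A)$. Assumptions 5.2, 6.1 and 6.2 now give

$$
\|\hat\xi^G1_{B\cap\hat A}\|+\|\hat\xi^D1_B\|=o_p(\sqrt{u_n}), \tag{5}
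$$

$$
\|\hat\xi1_{\hat A}-\xi_01_A\|+\|\hat\xi^D-\xi_0^D1_A\|=o_p(\sqrt{u_n}). \tag{6}
$$

*Step 2: the projections.* Fix a coordinate. For $s\ge t_1$, let

$$e(s)=\big|\hat N(t_1)-\hat N(s)-N(t_1)+N(s)\big|+2\big|\hat M(s)-M(s)\big|.$$

Note that $\hat N(t_1)-\hat N(s)=\mathbb E_m[\hat\xi^G1_{\hat A}1\{S\le s\}]$. Lemma 2, (2), (6) and Assumption 6.3 give $\sup_{s\ge t_1}e(s)=O_p(\rho_n)$. For $s\in\mathcal T$, the factor $1_B$ may be inserted into both empirical averages. So by (5), the supremum of $e(s)$ over $s\in\mathcal T$ with $s\ge t_1$ is $o_p(\rho_n)$.

Since $|N(t_1)-N(s)|\le M(s)$,

$$|\hat N(s)-\hat N(t_1)|-2|\hat M(s)|\le e(s)-M(s).$$

On $\mathcal T$, the right side is at most $o_p(\rho_n)$, uniformly. Off $\mathcal T$, it is at most $O_p(\rho_n)-\Lambda_n\rho_n$, which is negative with probability tending to one. Also $2|\hat M(t_1)|\le2M(t_1)+e(t_1)=o_p(\rho_n)$. Lemma 1 with $y=\hat N(t_1)$ gives

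$$\tilde N_\ell=\hat N(t_1)+o_p(\rho_n).$$

*Step 3: the expansion.* By (2), each coordinate of $\hat\xi^G1_{\hat A}-\xi_0^G1_A$ and of $\hat\xi^D-\xi_0^D1_A$ has mean bounded in absolute value by

$$b(t_1)+M(t_1)+\mathbb E[c1_{A^c}]=o_p(\rho_n).$$

By (6) and Chebyshev's inequality,

$$\tilde N_\ell=\mathbb E_m[\xi_0^G1_A]+o_p(\rho_n),\qquad \hat\omega_\ell=\mathbb E_m[\xi_0^D1_A]+o_p(\rho_n).$$

Averaging over folds gives $\hat\omega=\omega+O_p(\rho_n)$ and

$$\tilde N-\theta_0\hat\omega=\frac1n\sum_{i=1}^n\psi_0(W_i)1\{X_i\in A\}+o_p(\rho_n).$$

The summands have second moment $O(u_n)$ and mean $-\mathbb E[c(\tau-\theta_0)1_{A^c}]=o(\rho_n)$. Hence the right side is $O_p(\rho_n)$. Since $\rho_n/\omega\to0$, we have $\hat\omega/\omega\to1$ in probability, and the truncation is inactive with probability tending to one. Dividing by $\hat\omega$ proves consistency and the expansion.

*Step 4: the variance.* The Lindeberg condition implies, by truncation and Chebyshev's inequality, that

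$$
\mathbb E_m[\xi_0\xi_0'1_A]=\mathbb E[\xi_0\xi_0'1_A]+o_p(u_n). \tag{7}
$$

With (6), this gives $\mathbb E_m[|\hat\xi|^21_{\hat A}]=u_n\{1+o_p(1)\}$. Since $m\hat M(t_1)^2=o_p(u_n)$, the inequality in Algorithm 2 holds at $t_1$ with probability tending to one. With probability tending to one it also fails at every $s\notin\mathcal T$, because there $|\hat M(s)|\ge\{\Lambda_n-O_p(1)\}\rho_n$.

On these events, the observations with $S_i>\hat t$ differ from those in $\hat A$ only by observations in $B\cap\hat A$. By (5) and (6),

$$\mathbb E_m\big|\hat\xi1\{S>\hat t\}-\xi_01_A\big|^2=o_p(u_n).$$

Cauchy–Schwarz, (7) and consistency of $\hat\theta$ give $\hat\omega^2\hat C=\omega^2C_A+o_p(u_n)$, which proves the claim about $\hat C$.

Under the eigenvalue condition, $\omega^2C_A/u_n$ has eigenvalues bounded above and away from zero. The normal limit follows from the Lindeberg–Feller theorem and Slutsky's lemma. ∎

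**Proof of Corollary 2.** With $A=\{c>0\}$, the number $u_n$ is a positive constant, so Assumption 5.1 holds. In both cases, $c=0$ and $\xi_0^D=0$ almost surely outside $A$, which gives Assumption 5.2. On $A$, the finite measure $B\mapsto\|\xi_01_B\|^2$ is absolutely continuous with respect to $B\mapsto\mathbb E[c1_B]$, which gives Assumption 5.3. Assumptions 6.2 and 6.3 hold by hypothesis.

For Assumption 6.1, take $t_1=-\infty$ in case 1. In case 2, take $t_1=n^{-1/2}$. Arguing as in (4),

$$M(t_1)\le4t_1\mathbb P(0<c\le4t_1)+4h^2=o_p(n^{-1/2}).$$

Also $\mathbb P(\hat A\setminus A)\le h^2/t_1=o_p(1)$, and hence $\|\xi_01_{\hat A\setminus A}\|=o_p(1)$. The expansion in Theorem 3 and the central limit theorem give the result. ∎

To compare with [1], recall that its hypotheses make $\alpha_0$ and $\operatorname{var}(V\mid Z,X)$ bounded and $\xi_0$ square integrable. Its Assumptions 2 and 7, Theorems 2 and 3, and Corollary 1 give $\|\hat\alpha\|_\infty=O_p(1)$, mean square consistency of both learners, and the product condition. The identity

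$$\hat\xi-\xi_0=\mathbb E[\alpha_0(\hat\gamma-\gamma_0)\mid X]+(\hat\alpha-\alpha_0)(V-\gamma_0)-\hat\alpha(\hat\gamma-\gamma_0)$$

then gives $\|\hat\xi-\xi_0\|=o_p(1)$. So case 1 of Corollary 2 applies.

### A.5 Confidence Set

We use the following inequality [32, Theorem 4]. Take $m'\ge2$ i.i.d. variables in an interval of length $\Gamma$, with unbiased sample variance $\hat\sigma^2$. With probability at least $1-\delta$, the sample mean exceeds the population mean by at most

$$\hat\sigma\sqrt{\frac{2\ln(2/\delta)}{m'}}+\frac{7\Gamma\ln(2/\delta)}{3(m'-1)}.$$

**Proof of Theorem 4.** *Coverage.* Condition also on the first half. Since $\mathbb E[c(\tau-\theta_0)]=0$ and $|\tau-\theta_0|\le2$,

$$\big|\mathbb E[c(\tau-\theta_0)1\{S>\check t\}]\big|\le2M(\check t).$$

By (2), $\mathbb E[\phi_\pm(\theta_0)]\le2\bar b$. Each $\phi_\pm(\theta_0)$ lies in an interval of length $8(1+K)$. Apply the inequality above to each sign with $\delta=\beta/2$.

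*Diameter.* If $n\omega<1$, then $\min(n^{-1/2},r^*)\ge\omega$ and the claim is trivial. So assume $n\omega\ge1$. Below, $\lesssim$ hides constants depending on $(\epsilon,\beta,K,L)$. Each of finitely many inequalities fails with probability at most a small fixed fraction of $\epsilon$.

We first show that, on the first half and for any $x>0$, with probability at least $1-8/x$,

$$
p(t)\le4\hat p(t)+x/m'\qquad\text{for all }t. \tag{8}
$$

For each $j\ge0$ with $p_j=2^jx/m'\le1$, let $U_j$ be the intersection of the nested sets $\{S>t\}$ that have $p(t)\ge p_j$. Then $\mathbb P(U_j)\ge p_j$. By Chebyshev's inequality, the empirical frequency of $U_j$ falls below $p_j/2$ with probability at most $4/(2^jx)$. Outside the union of these events, $p(t)\in[p_j,2p_j)$ implies $\hat p(t)\ge p(t)/4$. This proves (8).

Lemma 2 and (2) give $\sup_t|\hat M(t)-M(t)|\lesssim\sqrt{v/n}+\bar b$. Compare $\check t$ with a fixed threshold $t$ that attains the infimum in Proposition 1 to within $1/n$. Markov's inequality gives $\hat p(t)\lesssim p(t)$ at that threshold. Then (8), the definition of $\check t$ and Proposition 1 give

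$$
M(\check t)+\sqrt{p(\check t)/n}+\sqrt{v/n}+1/n+\bar b\ \lesssim\ \mathcal R:=\min\{n^{-1/2},r^*+h^2\}+\bar b. \tag{9}
$$

Now consider the second half. By (2), (9), and the inequalities of Chebyshev and Markov, the following hold simultaneously for all $\theta\in[-1,1]$.

- The sample mean of $(\hat\xi^G-\theta\hat\xi^D)1\{S>\check t\}$ is within $O(\mathcal R)$ of $\omega(\theta_0-\theta)$.
- The sample mean of $\hat\xi^D1\{S\le\check t\}$ is $O(\mathcal R)$.
- $\hat\sigma^2_\pm(\theta)\lesssim p(\check t)+v$.

Uniformity in $\theta$ holds because the first mean is affine in $\theta$, and because $\phi_\pm(\theta)^2\lesssim1\{S>\check t\}+(\hat\xi^D)^2$. The two inequalities in step 3 of Algorithm 3 therefore force $\omega|\theta-\theta_0|\lesssim\mathcal R$ for every reported $\theta$. ∎

### A.6 Probit Take-up

**Proof of Corollary 3.** Here $b(t)=0$, $u(t)\le4\mathbb P(X>t)$ and $v=2\omega$. Also $k^2/2=\{1+o(1)\}\ln(1/\omega)$. Write $X=RU+\sqrt{1-R^2}\,U'$, with $U'$ standard normal and independent of $U$. For fixed $y\in(0,R)$, Gaussian tail bounds give

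$$\frac{M(yk)}\omega\le\mathbb P\left(U'\le-\frac{(R-y)k}{\sqrt{1-R^2}}\right)=\omega^{(R-y)^2/(1-R^2)+o(1)},\qquad \mathbb P(X>yk)=\omega^{y^2+o(1)}.$$

By Theorem 2,

$$\mathbf E|\hat\theta-\theta_0|\le\omega^{(R-y)^2/(1-R^2)+o(1)}+n^{-1/2}\omega^{y^2/2-1+o(1)}.$$

For part 1, take $y$ close enough to $R$ that $w(2-y^2)<1$.

For part 2, multiply by $\omega\sqrt n$. The second term becomes $\omega^{y^2/2+o(1)}$. The exponent of $n$ in the first term tends to $1/2-w/(1-R^2)<0$ as $y\downarrow0$. So a small fixed $y$ suffices.

For part 3, fix $y>R$ with $w(2-y^2)>1$. Among compliers, $X/k\to R$ in probability, so the set $\{X>yk\}$ contains a vanishing share of them. Since $c$ is increasing, no set of equal or smaller probability contains more. Thus, for large $n$, any $A$ containing at least half of the compliers has $\mathbb P(A)\ge\omega^{y^2+o(1)}$, and hence $\sqrt{\mathbb P(A)/n}\ge\omega$. Any other $A$ omits complier mass at least $\omega/2$. Therefore $r^*\ge\omega/2$. ∎
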